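# Exact Epigraph Lifting for Every Convex Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variational reconstruction with a fixed neural regularizer whose activations are convex and whose weights have arbitrary signs. Lage, Wong and Ehrhardt proved that a penalized epigraph lifting of such a network is exact at a finite penalty when the activations are Lipschitz, and left other activations open. We settle this question. A *majorant penalty*, which has the same variables and constraints and an explicit *difference-of-convex (DC) decomposition*, is exact on the whole input space for *every convex activation*. For Lipschitz activations it reduces to their penalty and recovers their thresholds. We also strengthen exactness from values to the DC algorithm. With an extra factor 3 per layer, every critical point is a forward pass of the network, and for coercive problems so are all but finitely many iterates. The factor 3 is optimal. Finally, we characterize the activations and depths for which the original linear penalty is exact, and we prove that it preserves the minimizers of least-squares residual regularization.

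## 1 Introduction

When a trained network serves as the prior of an inverse problem, a reconstruction is computed from

$$
\min_{x\in\mathbb R^d}\ F(x):=D(x)+\lambda R(x),\tag{P}
$$

with a convex data term $D$, a weight $\lambda>0$ and a network $R$. Lage, Wong and Ehrhardt [1] replace each layer equation by an epigraph inequality and charge a linear penalty for the slack. Their main result [1, Proposition 1] states that a finite penalty recovers $R$ exactly if the activations are convex and Lipschitz. It underlies their method H-DC, which runs the DC algorithm (DCA) while the penalty increases.

**Two limits of finite exactness.** The Lipschitz assumption excludes squares, rectified powers and exponentials. In particular, it excludes the least-squares residual (LSR) regularizer $\frac12\|x-N(x)\|_2^2$ [2], which is used in [1] without an exactness guarantee. Extending the theorem to more general activations is posed as an open problem there. Moreover, the theorem concerns optimal values, whereas DCA finds critical points, and these may have positive slack.

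### 1.1 Related Work

**Epigraph lifting.** For input-convex networks [3], the lifting is exact without a penalty [4]. The penalized lifting for signed weights, its DC structure and the continuation method are due to [1], the closest earlier work.

**Exact penalties for layered models.** Cui, He and Pang [5] use exact $\ell_1$ penalties for network training. Jin, Wang and Chen [6] treat locally Lipschitz layers, with thresholds that depend on Lipschitz constants over a compact sublevel set. Liu, Liu and Chen [7] prove that stationary points in a sublevel set are feasible in leaky ReLU training. They let each layer's penalty dominate twice a weighted sum of the later ones. Our factor 3 comes from the same kind of backward estimate.

**DC programming for trained networks.** We use the standard descent analysis of DCA [8]. For ReLU networks, Liu and Dvorkin [9] penalize complementarity conditions, and Awasthi et al. [10] decompose the network itself. Sreekumar et al. [11] represent both components of that decomposition over the epigraph constraints. Hartman [12] showed that compositions of DC functions are DC. Deriving exactness from an error bound is classical; see [13] for the DC setting.

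**A majorant penalty for network inference.** We run two scalar recursions beside the network. One reads the lifted variables and the other reads the activations. Both are convex, and their difference bounds the error caused by the slack. The construction borrows from the method of majorants of Cauchy and Kantorovich [14], and from the use of increasing convex control functions in composition theorems such as [12].

**Contributions.**

- We prove finite exactness on all of $\mathbb R^d$ for every convex activation, with no growth or compactness assumption (Theorem 1). The result of [1] is a special case.
- We prove exactness at every critical point (Theorem 2) and after finitely many DCA steps (Theorem 3). The constants are sharp, and for power activations so is the growth of the penalty (Proposition 5).
- We determine when the linear penalty of [1] remains exact, and show that no neuron-by-neuron penalty can replace ours (Theorem 6). We also give guarantees for the LSR formulation used in [1] (Proposition 7).

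All proofs are in the supplementary material.

## 2 Epigraph Lifting with a Majorant Penalty

### 2.1 Network inference problem

We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, so that $\|A^\top y\|_\infty\le\|A\|\,\|y\|_\infty$. The function $D$ is proper, lower semicontinuous and convex. For $v=(x,z_1,\dots,z_L)$, set

$$
\phi_\ell=W_\ell z_{\ell-1}+U_\ell x+b_\ell,\qquad \ell=1,\dots,L.
$$

The first weight matrix is absorbed into $U_1$, so we take $z_0=0$ and $W_1=0$. The equations $z_\ell=\sigma_\ell(\phi_\ell)$ define the *forward pass* $\bar z_\ell(x)$, with pre-activations $\bar\phi_\ell(x)$. The regularizer is $R(x)=V^\top\bar z_L(x)$. An output bias plays no role and is omitted.

Our only assumption on $\sigma_\ell$ is that each of its components is a finite convex function of $\phi_\ell$. This allows a different activation at each neuron, as well as maxout units and norms. We write $\partial\sigma_\ell(\phi)$ for the set of matrices whose $i$th row is a subgradient of the $i$th component at $\phi$.

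**Remark 1 (Scope).** An LSR regularizer is obtained by appending a layer of squares. Any activation that is a difference of two convex functions, and hence any $C^2$ activation, is covered by splitting each neuron into two with opposite outgoing weights. Non-Lipschitz parts can be unavoidable here. For example, $\sin$ is not a difference of two Lipschitz convex functions, since its derivative has infinite total variation.

### 2.2 The majorant penalty

Define the slack and the convex feasible set by

$$
s_\ell=z_\ell-\sigma_\ell(\phi_\ell),\qquad \mathcal C=\{v: s_\ell\ge0\text{ for all }\ell\}.
$$

We call $v$ *tight* if $s=0$, that is, if it is a forward pass. The lifting of [1] is

$$
G^{\rm lin}_{\boldsymbol\rho}(x)=\inf_{z:\,(x,z)\in\mathcal C}\Big\{V^\top z_L+\sum_{\ell=1}^L\rho_\ell\|s_\ell\|\Big\}.\tag{1}
$$

A *majorant* of $\sigma_\ell$ is a convex, nondecreasing $C^1$ function $S_\ell:\mathbb R\to\mathbb R$ with $S_\ell'>0$ on $(0,\infty)$ and

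$$
S_\ell(0)\ge\|\sigma_\ell(0)\|,\qquad S_\ell'(\|\phi\|)\ge\|J\|\quad\text{for all }\phi\text{ and all }J\in\partial\sigma_\ell(\phi).\tag{2}
$$

A majorant always exists. Let $\Lambda(t)<\infty$ be the supremum of $\|J\|$ over $\|\phi\|\le t$. Take $S_\ell(0)=\|\sigma_\ell(0)\|$ and $S_\ell'(t)=1+\int_{t_+}^{t_++1}\Lambda$, where $t_+=\max\{t,0\}$. Common componentwise activations have simpler majorants.

| Activation on $n$ neurons | Majorant $S(t)$ |
|---|---|
| $L_\sigma$-Lipschitz, $L_\sigma>0$ | $L_\sigma t+n\lvert\sigma(0)\rvert$ |
| $\lvert t\rvert^r$ or $t_+^r$, with $r>1$ | $t_+^r$ |
| $e^t$ | $e^t+n-1$ |

For each layer, fix a majorant and the following data:

- a number $w_\ell>0$ with $w_\ell\ge\|W_\ell\|$;
- a positive finite convex function $m_\ell(x)\ge\|U_\ell x+b_\ell\|$, such as $\sum_i\sqrt{1+(U_\ell x+b_\ell)_i^2}$;
- a tangent $\tau_\ell(\phi)=\sigma_\ell(0)+T_\ell\phi$ with $T_\ell\in\partial\sigma_\ell(0)$, so that $\tau_\ell\le\sigma_\ell$.

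Given $\kappa\ge1$, set $p_0=q_0=0$ and

$$
\begin{aligned}
p_\ell&=\kappa\,S_\ell\big(w_\ell p_{\ell-1}+m_\ell(x)\big)+\mathbf 1^\top\big(z_\ell-\tau_\ell(\phi_\ell)\big),\\
q_\ell&=\kappa\,S_\ell\big(w_\ell q_{\ell-1}+m_\ell(x)\big)+\mathbf 1^\top\big(\sigma_\ell(\phi_\ell)-\tau_\ell(\phi_\ell)\big).
\end{aligned}\tag{3}
$$

These are functions of $v$, and no variables are added. The *majorant penalty* and its lifted regularizer are

$$
\Pi=p_L-q_L,\qquad G_\rho(x)=\inf_{z:\,(x,z)\in\mathcal C}\big\{V^\top z_L+\rho\,\Pi(x,z)\big\},\qquad\rho\ge0.
$$

### 2.3 Theoretical properties

**Theorem 1.** *For every network with convex activations and every $\kappa\ge1$, the following hold.*

1. **Global error bound.** *The functions $p_L$ and $q_L$ are finite and convex. On $\mathcal C$,*
$$\Pi(v)\ge\|z_L-\bar z_L(x)\|,$$
*and $\Pi(v)=0$ if and only if $v$ is tight.*
2. **Monotone approximation.** *For each $x$, the map $\rho\mapsto G_\rho(x)$ is nondecreasing, concave and at most $R(x)$.*
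3. **Finite exactness.** *If $\rho\ge\|V\|_\infty$, then $G_\rho(x)=R(x)$ for all $x\in\mathbb R^d$.*
4. **Monotone networks.** *If all $\sigma_\ell$ are nondecreasing, all $W_\ell\ge0$ and $V\ge0$, then $G_\rho=R$ for every $\rho\ge0$.*

The hidden weights do not appear in the threshold because they are built into $\Pi$. For Lipschitz activations and the affine majorant in the table, subtracting the two lines of (3) gives

$$
\rho\,\Pi=\sum_{\ell=1}^L\rho_\ell\|s_\ell\|\quad\text{on }\mathcal C,\qquad \rho_\ell=\rho\prod_{j>\ell}\kappa L_\sigma w_j.\tag{4}
$$

Thus $G_\rho$ is the lifting (1). With $\kappa=1$, $w_j=\|W_j\|$ and $\rho=\|V\|_\infty$, the weights (4) are the layerwise thresholds of [1], whose formula numbers the last layer $L+1$.

### 2.4 DC decomposition and critical points

By Theorem 1, the lifted objective is $E=P-Q$ with the convex components

$$
P(v)=D(x)+\lambda V^\top z_L+\lambda\rho\,p_L(v)+\iota_{\mathcal C}(v),\qquad Q(v)=\lambda\rho\,q_L(v).
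$$

A point $v$ is *critical* if $\partial P(v)\cap\partial Q(v)\ne\emptyset$. These are the points at which DCA can stop. They include all local minimizers and all directionally stationary points.

**Theorem 2.** *Let $\kappa\ge3$ and $\rho>\|V\|_\infty$.*

1. **Critical points.** *Every critical point is tight.*
2. **Minimizers.** *The local minimizers of $E$ are exactly the forward passes of the local minimizers of* (P). *The same holds for global minimizers.*
3. **Stationarity.** *Suppose that $v$ is critical, each $\sigma_\ell$ is differentiable at $\phi_\ell$, and each $m_\ell$ is differentiable at $x$. Then $0\in\partial D(x)+\lambda\nabla R(x)$.*

The theorem holds on the whole space, and its threshold does not depend on $D$ or $\lambda$.

## 3 Consequences for the Homotopic-DC Algorithm

### 3.1 Continuation with a single linear penalty

Exactness of values does not prevent H-DC from stopping at a spurious point, even for ReLU. Take $d=1$, $\lambda=1$, $D(x)=x^2/2$, $V=(1,1)$ and

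$$
\phi_1=x-1,\qquad \phi_2=(2-2z_1,\ x+1-2z_1).
$$

Run the algorithm of [1] with one penalty $\rho>0$ for both layers and the usual convention $\sigma'(0)=0$. On $\mathcal C$, the terms in $z$ of the convex component satisfy

$$
\rho z_1+(1+\rho)\mathbf 1^\top z_2\ \ge\ \rho z_1+2(1+\rho)(1-z_1)_+\ \ge\ \rho .
$$

Equality holds throughout only at $z=(1,0,0)$, which is feasible for all $x\le1$.

Start from the forward pass of $x=4$ with any $\rho<1$. The first linearization subtracts $\rho x$ and gives $(x,z)=(\rho,1,0,0)$. From then on the selected subgradient is zero, and every iterate is $(0,1,0,0)$, however large the penalty becomes. This point is not tight. Nor is $x=0$ stationary for (P), since $F(x)=x^2/2+x+3$ near $0$.

### 3.2 DCA at the last level

From an arbitrary $v^0$, DCA chooses

$$
\zeta^k\in\partial Q(v^k),\qquad v^{k+1}\in\arg\min_v\{P(v)-\langle\zeta^k,v\rangle\}.\tag{5}
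$$

**Theorem 3.** *Let $\kappa\ge3$ and $\rho>\|V\|_\infty$, and suppose that $F$ has bounded sublevel sets. Then every subproblem in (5) has a solution. For all choices of starting point, subgradients and solutions:*

1. *the sequence $(v^k)$ is bounded and its cluster points are critical;*
2. *there is $k_0$ such that, for $k\ge k_0$, the iterate $v^k$ is tight and $F(x^{k+1})\le F(x^k)$.*

Since $v^0$ is arbitrary, the theorem applies to any continuation schedule that ends above $\|V\|_\infty$. For differentiable activations and differentiable $m_\ell$, Theorem 2 then shows that every cluster point of $(x^k)$ is stationary for (P).

In the Lipschitz case one step suffices, and only the weights in the algorithm of [1] need to change.

**Corollary 4.** *Let the activations be componentwise and $L_\sigma$-Lipschitz. Use the linear penalty with $\rho_\ell=\rho\prod_{j>\ell}3L_\sigma w_j$ and $\rho>\|V\|_\infty$. Then every solution of every DCA subproblem of* [1] *is tight.*

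## 4 Sharpness and the Linear Penalty

### 4.1 Constants and growth

Call a penalty $\Pi'$ *exact at $x$* if the infimum of $V^\top z_L+\Pi'(x,z)$ over feasible $z$ equals $R(x)$.

**Proposition 5.**

1. **The constants are optimal.** *For each $\kappa\in[1,3)$, there is an instance with a non-tight critical point for every $\rho>0$. For $\kappa=3$ and each $L\ge2$, there is one with a non-tight critical point at $\rho=\|V\|_\infty$.*
2. **The growth is optimal for powers.** *Let $\sigma(t)=|t|^r$ and $S(t)=t_+^r$, with $r>1$. For every network and every bounded set $X$, there is $C$ such that*
$$\Pi(v)\le C\Big(1+\sum_\ell\|s_\ell\|^{r^{L-\ell}}\Big)\qquad(v\in\mathcal C,\ x\in X).$$
*At every depth there is a network for which every penalty exact at $0$ satisfies $\Pi'(0,z)\ge\sum_\ell\|s_\ell\|^{r^{L-\ell}}$ for all feasible $z$.*

### 4.2 When the linear penalty suffices

Suppose that all neurons share one convex activation $\sigma:\mathbb R\to\mathbb R$. A penalty is *separable* if it has the form $\sum_{\ell,i}\pi_{\ell,i}(\phi_{\ell,i},z_{\ell,i})$, where each $\pi_{\ell,i}$ is real-valued and vanishes on the graph of $\sigma$. Linear and quadratic slack penalties are examples. Set

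$$
M(t)=t+\max_{|u|\le t}|\sigma(u)|,\qquad M_-(t)=\max_{|u|\le t}\big(-\sigma(u)\big)_+ ,
$$

and let $(CM)^{\circ k}$ be the $k$-fold iterate of $t\mapsto CM(t)$.

**Theorem 6.** *Fix $\sigma$ and a depth $L\ge2$.*

1. **Whole space.** *If $\sigma$ is not Lipschitz, there is a network with $V\ge0$ for which no separable penalty is exact at every $x$.*
2. **Signed output weights.** *If $\sigma$ is not Lipschitz, there is a network with $G^{\rm lin}_{\boldsymbol\rho}\equiv-\infty$ for every $\boldsymbol\rho$.*
3. **Nonnegative output weights.** *Suppose that, for every $C\ge1$,*
$$M_-\big((CM)^{\circ(L-2)}(t)\big)=O(t)\qquad\text{as }t\to\infty.\tag{6}$$
*Then, for every network with $V\ge0$ and every bounded set $X$, some finite $\boldsymbol\rho$ gives $G^{\rm lin}_{\boldsymbol\rho}=R$ on $X$. If (6) fails for some $C$, there is a network with $V\ge0$ and $G^{\rm lin}_{\boldsymbol\rho}\equiv-\infty$ for every $\boldsymbol\rho$.*

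The Lipschitz hypothesis is therefore necessary for the statement in [1], and any extension like Theorem 1 requires a non-separable penalty.

Condition (6) holds if $L=2$, if $\sigma$ is Lipschitz, or if $\sigma$ is bounded below. Otherwise it can depend on the depth. If $\sigma(t)\asymp t^r$ and $-\sigma(-t)\asymp t^\gamma$ as $t\to\infty$, with $0<\gamma\le1<r$, it reads $\gamma r^{L-2}\le1$.

### 4.3 Least-squares residual regularizers

Let $N(x)=A\bar z_L(x)+a$ be a denoiser with componentwise $L_\sigma$-Lipschitz convex activations, and let $R(x)=\frac12\|x-N(x)\|_2^2$. By Remark 1 and Theorem 1, the majorant penalty recovers $R$ everywhere for $\rho\ge\frac12$. The experiments in [1, Section 4.2] instead use, up to scaling,

$$
\min_{v\in\mathcal C}\ D(x)+\lambda\Big(\tfrac12\|x-Az_L-a\|_2^2+\rho\sum_\ell\|s_\ell\|\Big).\tag{7}
$$

This formulation also admits guarantees. Fix $K>0$ with $K\ge\|A\|_{1\to2}\max_\ell\prod_{j>\ell}L_\sigma w_j$.

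**Proposition 7.** *Assume $D\ge0$.*

1. **Global minimizers.** *If $\rho>K\sqrt{2F(x_0)/\lambda}$ for some $x_0$, then (7) and* (P) *have the same infimum. The minimizers of (7) are exactly the forward passes of those of* (P).
2. **Local minimizers.** *Suppose that $D$ and the activations are definable in a common o-minimal expansion of the real field. Then there is $\rho_0$ such that, for $\rho\ge\rho_0$, every local minimizer of (7) is the forward pass of a local minimizer of* (P).

Neither part requires coercivity. Part 2 covers quadratic data terms with ReLU or softplus networks, but its threshold is not explicit.

## 5 Conclusion

Penalized epigraph lifting can be made exact for every convex activation while keeping its feasible set and its DC structure. With the optimal factor 3 per layer, exactness extends to all critical points and, for coercive problems, to all sufficiently late DCA iterates. Theorem 6 identifies how far the linear penalty alone can go.

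These results do not imply that DCA finds a global minimizer, and at kinks of the activations criticality remains weaker than directional stationarity. We have not tested the majorant penalty numerically. Its growth, which Proposition 5 shows is needed in general, may make the subproblems of deep networks poorly conditioned.

# Supplementary Materials

We use standard facts from [15, Sections 23, 24 and 28]. Finite convex functions obey the subdifferential sum rule and affine chain rule, and their subgradients are bounded on bounded sets. The subdifferential of a proper closed convex function has a closed graph. Under Slater's condition, minimizers of a convex program satisfy the KKT conditions.

The recursion $z_\ell=\sigma_\ell(\phi_\ell)+s_\ell$ defines a homeomorphism $(x,s)\mapsto(x,z)$ from $\{s\ge0\}$ onto $\mathcal C$. It is Lipschitz on bounded sets. Minimizers are always understood to have finite value.

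## A Proof of Theorem 1

**Lemma 8.** *Let $S$ be a majorant of $\sigma$. If $\|\phi^0\|\le t^0$ and $\|\phi^1-\phi^0\|\le t^1-t^0$, then*

$$
\|\sigma(\phi^1)-\sigma(\phi^0)\|\le S(t^1)-S(t^0)\qquad\text{and}\qquad\|\sigma(\phi^0)\|\le S(t^0).
$$

*Proof.* For $\theta\in[0,1]$, let $\phi^\theta$ and $t^\theta$ be the linear interpolations. Then $\|\phi^\theta\|\le t^\theta$. The map $\theta\mapsto\sigma(\phi^\theta)$ is Lipschitz, and its right derivative is $J(\phi^1-\phi^0)$ for some $J\in\partial\sigma(\phi^\theta)$. By (2), this derivative has norm at most $S'(t^\theta)(t^1-t^0)$. Integration gives the first inequality. Applying it between $(0,0)$ and $(\phi^0,t^0)$, and using $\|\sigma(0)\|\le S(0)$, gives the second. ∎

**1. Global error bound.** The functions $p_\ell$ and $q_\ell$ are finite and convex by induction. Indeed, $S_\ell$ is convex and nondecreasing, $w_\ell>0$, $m_\ell$ is convex, and the last term in each line of (3) is convex.

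Fix $v\in\mathcal C$ and write

$$
t_\ell^0=w_\ell q_{\ell-1}+m_\ell(x),\qquad t_\ell^1=w_\ell p_{\ell-1}+m_\ell(x).
$$

We show by induction that

$$
q_\ell\ge\|\bar z_\ell\|,\qquad p_\ell-q_\ell\ge\|z_\ell-\bar z_\ell\|.\tag{8}
$$

Both inequalities hold at $\ell=0$. If they hold at $\ell-1$, then

$$
\|\bar\phi_\ell\|\le t^0_\ell,\qquad\|\phi_\ell-\bar\phi_\ell\|\le t^1_\ell-t^0_\ell,\qquad\|\phi_\ell\|\le t_\ell^1,\qquad 0<m_\ell(x)\le t^0_\ell\le t^1_\ell.\tag{9}
$$

Since $\tau_\ell\le\sigma_\ell$ and $\kappa\ge1$, Lemma 8 gives $q_\ell\ge\kappa S_\ell(t^0_\ell)\ge\|\bar z_\ell\|$. It also gives

$$
p_\ell-q_\ell=\kappa\big(S_\ell(t^1_\ell)-S_\ell(t^0_\ell)\big)+\|s_\ell\|\ \ge\ \|\sigma_\ell(\phi_\ell)-\sigma_\ell(\bar\phi_\ell)\|+\|s_\ell\|\ \ge\ \|z_\ell-\bar z_\ell\|.
$$

This proves (8), and the case $\ell=L$ is the error bound.

Define

$$
\alpha_\ell=\prod_{j>\ell}\kappa w_jS_j'(t_j^1),\qquad\beta_\ell=\prod_{j>\ell}\kappa w_jS_j'(t^0_j).
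$$

By (9), $0<\beta_\ell\le\alpha_\ell$. Convexity of $S_\ell$ gives

$$
p_\ell-q_\ell\ge\kappa w_\ell S_\ell'(t^0_\ell)(p_{\ell-1}-q_{\ell-1})+\|s_\ell\|,
$$

and therefore

$$
\Pi(v)\ge\sum_\ell\beta_\ell\|s_\ell\|.\tag{10}
$$

So $\Pi(v)=0$ forces $s=0$. Conversely, if $s=0$, the two recursions in (3) coincide.

**2. Monotone approximation.** The forward pass is feasible and has value $R(x)$, so $G_\rho(x)\le R(x)$. As a function of $\rho$, $G_\rho(x)$ is an infimum of affine functions with slopes $\Pi\ge0$. It is therefore nondecreasing and concave.

**3. Finite exactness.** By part 1, $V^\top z_L\ge R(x)-\|V\|_\infty\Pi(v)$ on $\mathcal C$. Hence

$$
V^\top z_L+\rho\,\Pi(v)\ \ge\ R(x)+(\rho-\|V\|_\infty)\,\Pi(v).\tag{11}
$$

For $\rho\ge\|V\|_\infty$ this gives $G_\rho\ge R$.

**4. Monotone networks.** Induction gives $z_\ell\ge\bar z_\ell$ on $\mathcal C$. Thus $V^\top z_L\ge R(x)$, and the penalty is nonnegative. ∎

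## B Proof of Theorem 2

Let $\xi$ be a vector of the same shape as $v$, with $z_\ell$-block $\xi_\ell$. Given $v\in\mathcal C$ and matrices $J_\ell\in\partial\sigma_\ell(\phi_\ell)$, define $\mu(v,\xi,J)$ by

$$
c_\ell=\nabla_{z_\ell}\big(V^\top z_L+\rho p_L\big)(v)-\rho\,\xi_\ell,\qquad \mu_L=c_L,\qquad\mu_\ell=c_\ell+W_{\ell+1}^\top J_{\ell+1}^\top\mu_{\ell+1}.\tag{12}
$$

The function $\mu$ is continuous in $(v,\xi,J)$, because $S_\ell'$ and $m_\ell$ are continuous.

**Lemma 9.** *If $v$ minimizes $P-\lambda\rho\langle\xi,\cdot\rangle$ and is not tight, then $\mu(v,\xi,J)$ has a zero entry for some choice of $J_\ell\in\partial\sigma_\ell(\phi_\ell)$.*

*Proof.* With $x$ fixed, $z$ minimizes the differentiable convex function

$$
V^\top z_L+\rho p_L-\rho\sum_\ell\langle\xi_\ell,z_\ell\rangle
$$

subject to $\sigma_\ell(\phi_\ell)-z_\ell\le0$ for all $\ell$. Setting every slack to $1$ gives a Slater point. Hence there are KKT multipliers $\mu_\ell\ge0$ and matrices $J_\ell\in\partial\sigma_\ell(\phi_\ell)$ for which the Lagrangian is stationary. Stationarity in $z_\ell$ is exactly (12). By complementarity, the multiplier of a constraint with positive slack is zero. ∎

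**Lemma 10.** *Let $\kappa\ge3$, $\rho>\|V\|_\infty$, $v\in\mathcal C$ and $\xi\in\partial q_L(v)$. For every choice of $J_\ell\in\partial\sigma_\ell(\phi_\ell)$, all entries of $\mu(v,\xi,J)$ are positive.*

*Proof.* Differentiating (3) gives $\nabla_{z_L}p_L=\mathbf 1$ and

$$
\nabla_{z_\ell}p_L=\alpha_\ell\mathbf 1-\alpha_{\ell+1}W_{\ell+1}^\top T_{\ell+1}^\top\mathbf 1\qquad(\ell<L).
$$

The $z$-part of $\xi$ is a subgradient of $q_L(x,\cdot)$. For finite convex $g$, comparing directional derivatives shows that $\partial(S_\ell\circ g)=S_\ell'(g)\,\partial g$. Apply this identity and the sum rule along (3). We obtain $\xi_L=0$ and

$$
\xi_\ell=\beta_{\ell+1}W_{\ell+1}^\top(J'_{\ell+1}-T_{\ell+1})^\top\mathbf 1\qquad(\ell<L)
$$

for some $J'_{\ell+1}\in\partial\sigma_{\ell+1}(\phi_{\ell+1})$, which may differ from $J_{\ell+1}$. Consequently,

$$
c_L=V+\rho\mathbf 1,\qquad c_\ell=\rho\alpha_\ell\mathbf 1-\rho\alpha_{\ell+1}W_{\ell+1}^\top\tilde J_{\ell+1}^\top\mathbf 1\quad(\ell<L),\tag{13}
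$$

where $\tilde J_j=T_j+(\beta_j/\alpha_j)(J_j'-T_j)$ is a convex combination of $T_j$ and $J'_j$. By (2) and (9), both $\|J_j\|$ and $\|\tilde J_j\|$ are at most $S_j'(t^1_j)$.

We prove by backward induction that

$$
\|\mu_\ell-\rho\alpha_\ell\mathbf 1\|_\infty<\rho\alpha_\ell.\tag{14}
$$

At $\ell=L$ this is the assumption $\|V\|_\infty<\rho$. If it holds at $\ell+1$, then $\|\mu_{\ell+1}\|_\infty<2\rho\alpha_{\ell+1}$. Equations (12) and (13) now give

$$
\begin{aligned}
\|\mu_\ell-\rho\alpha_\ell\mathbf 1\|_\infty
&\le w_{\ell+1}S_{\ell+1}'(t^1_{\ell+1})\big(\|\mu_{\ell+1}\|_\infty+\rho\alpha_{\ell+1}\big)\\
&<3\rho\,w_{\ell+1}S'_{\ell+1}(t^1_{\ell+1})\,\alpha_{\ell+1}\ \le\ \rho\alpha_\ell .
\end{aligned}
$$

This proves (14), which implies $\mu_\ell>0$. ∎

**1. Critical points.** A critical point $v$ lies in $\mathcal C$ and minimizes $P-\lambda\rho\langle\xi,\cdot\rangle$ for some $\xi\in\partial q_L(v)$. By Lemmas 9 and 10, it is tight.

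**2. Minimizers.** Let $v$ be a local minimizer of $E$, and take $\zeta\in\partial Q(v)$. For $u$ near $v$,

$$
P(u)-P(v)\ge Q(u)-Q(v)\ge\langle\zeta,u-v\rangle.
$$

By convexity, $\zeta\in\partial P(v)$. So $v$ is critical, and hence tight. The forward pass is continuous and $E(x',\bar z(x'))=F(x')$, so $x$ is a local minimizer of $F$.

Conversely, (11) gives $E(x',z')\ge F(x')$ everywhere, with equality at forward passes. The forward pass of a local minimizer of $F$ is therefore a local minimizer of $E$. Both arguments also apply to global minimizers.

**3. Stationarity.** Under the hypotheses, $Q$ is differentiable at $v$, and criticality means $\nabla Q(v)\in\partial P(v)$. Thus $E(u)\ge E(v)-o(\|u-v\|)$. Take $u=(x',\bar z(x'))$. Since $v$ is tight and $\bar z$ is locally Lipschitz,

$$
F(x')\ge F(x)-o(\|x'-x\|).
$$

The function $R$ is differentiable at $x$ and $D$ is convex, so $-\lambda\nabla R(x)\in\partial D(x)$. ∎

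## C Proofs of Theorem 3 and Corollary 4

**Existence of the iterates.** The function $F$ is lower semicontinuous with bounded sublevel sets, so it is bounded below. By (11), both $x$ and $\Pi$ are bounded on each sublevel set of $E$. By (9),

$$
\beta_\ell\ge\prod_{j>\ell}\kappa w_jS'_j(m_j(x)),
$$

and the right side is bounded away from zero when $x$ is bounded. Then (10) bounds $s$, and hence $z$. So $E$ has bounded sublevel sets and is bounded below.

Up to a constant, the objective in (5) is at least $E$. It is proper and lower semicontinuous, so it attains its minimum.

**1. Cluster points.** Set

$$
\varepsilon_k=Q(v^{k+1})-Q(v^k)-\langle\zeta^k,v^{k+1}-v^k\rangle\ge0.
$$

For $k\ge1$, optimality in (5) gives $E(v^k)-E(v^{k+1})\ge\varepsilon_k$. Therefore $(v^k)$ and $(\zeta^k)$ are bounded, and $\varepsilon_k\to0$. The subgradient inequality at $v^k$ can be rewritten as

$$
Q(u)\ge Q(v^{k+1})+\langle\zeta^k,u-v^{k+1}\rangle-\varepsilon_k\qquad\text{for all }u.
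$$

Every cluster point $(v,\zeta)$ of $(v^{k+1},\zeta^k)$ thus satisfies $\zeta\in\partial Q(v)$. Since $\zeta^k\in\partial P(v^{k+1})$, it also satisfies $\zeta\in\partial P(v)$. Hence all cluster points of $(v^k)$ are critical.

**2. Tightness after finitely many steps.** Suppose that infinitely many $v^{k+1}$ are not tight, and put $\xi^k=\zeta^k/(\lambda\rho)$. For these $k$, Lemma 9 gives $J^k$ such that $\mu(v^{k+1},\xi^k,J^k)$ has a zero entry. Pass to a subsequence on which the same entry vanishes and $(v^{k+1},\xi^k,J^k)\to(v,\xi,J)$.

Then $v\in\mathcal C$ and $J_\ell\in\partial\sigma_\ell(\phi_\ell)$. By part 1, $\xi\in\partial q_L(v)$. By continuity, $\mu(v,\xi,J)$ has a zero entry, which contradicts Lemma 10.

So the iterates are eventually tight. From then on $F(x^k)=E(v^k)$, which is nonincreasing. ∎

**Corollary 4.** The subproblem of [1] replaces each $\sigma_\ell(\phi_\ell)$ in the penalty by a tangent. Let $\tilde J_\ell$ be the matrix of that tangent, so that $\|\tilde J_\ell\|\le L_\sigma$. With $x$ fixed, the objective divided by $\lambda$ is affine in $z$. Its coefficients are (13), with $\alpha_\ell=\rho_\ell/\rho$.

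As in Lemma 9, the KKT multipliers of a solution satisfy the recursion in (12). The induction proving (14) applies with $S_j'\equiv L_\sigma$ and $\kappa=3$. All multipliers are therefore positive, and complementarity gives $s=0$. ∎

## D Proof of Proposition 5

**1. Constants.** Take $\sigma(t)=|t|$, $D(x)=x^2/2$, $\lambda=V=1$, and one neuron per layer, with

$$
\phi_1=x,\qquad\phi_2=z_1-1,\qquad\phi_\ell=z_{\ell-1}\quad(\ell\ge3).
$$

Use $S_\ell(t)=t$, $w_\ell=1$ and $\tau_\ell=0$. By (4), the penalty is linear with weights $\rho_\ell=\rho\kappa^{L-\ell}$. The terms involving $m_\ell$ add the same finite convex function to $P$ and $Q$. Adding such a function preserves criticality, so we may omit these terms.

At $v^*=(0,1,0,\dots,0)$, all pre-activations vanish and $s_1=1$. Choose the subgradient $0$ in layer 1, $+1$ in layer 2, and $-1$ in all later layers. With $u=z_1-1$, the linearized objective is

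$$
\frac{x^2}2+z_L+\rho_1z_1+\rho_2(z_2-u)+\sum_{\ell\ge3}\rho_\ell(z_\ell+z_{\ell-1}).
$$

It equals $\rho_1$ at $v^*$. On $\mathcal C$ we have $z_\ell\ge|u|$ for $\ell\ge2$, so it is at least

$$
\rho_1+(\rho_1-\rho_2)u+\Big(1+\rho_2+2\sum_{\ell\ge3}\rho_\ell\Big)|u|.
$$

Hence $v^*$ minimizes it, and is critical, whenever

$$
\rho_1\le1+2\sum_{\ell\ge2}\rho_\ell.\tag{15}
$$

If $1\le\kappa<3$, choose $L$ with $2\sum_{j=1}^{L-1}\kappa^{-j}\ge1$. Then (15) holds for every $\rho$. If $\kappa=3$ and $\rho=1$, it holds with equality for every $L\ge2$.

**2. Growth.** Here $\tau_\ell=0$. By Lemma 8 and (9), $\|\sigma(\phi_\ell)\|\le(t^1_\ell)^r$, so

$$
p_\ell\le(\kappa+1)\big(w_\ell p_{\ell-1}+m_\ell(x)\big)^r+\|s_\ell\|.
$$

The upper bound follows by induction, since $\Pi\le p_L$.

For the lower bound, take $\phi_1=x$, $\phi_\ell=z_{\ell-1}$ for $\ell\ge2$, and $V=-1$. Then $R(0)=0$, and exactness at $0$ forces $\Pi'(0,z)\ge z_L$. We have $z_1=s_1$ and $z_\ell=z_{\ell-1}^r+s_\ell$. Superadditivity of $t^r$ on $[0,\infty)$ gives $z_L\ge\sum_\ell s_\ell^{r^{L-\ell}}$. ∎

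## E Proof of Theorem 6

Replacing $\sigma(t)$ by $\sigma(-t)$ and negating all pre-activations changes neither the lifting nor $M$ and $M_-$. When $\sigma$ is not Lipschitz, we may therefore assume that its slopes tend to $+\infty$ at $+\infty$. All counterexamples below have one neuron per layer.

**1. Whole space.** Take $\phi_\ell=0$ for $\ell<L$, $\phi_L=x+\sigma(0)-z_{L-1}$ and $V=1$. Then $R(x)=\sigma(x)$. Put slack $1$ in layer $L-1$ and none elsewhere. The output becomes $\sigma(x-1)$, and a separable penalty takes a finite value independent of $x$. Since $\sigma(x)-\sigma(x-1)\to\infty$, exactness fails for large $x$.

**2. Signed output weights.** Take $\phi_\ell=0$ for $\ell<L$, $\phi_L=z_{L-1}-\sigma(0)$ and $V=-1$. Slack $t$ in layer $L-1$ alone gives the value $-\sigma(t)+\rho_{L-1}t$, which tends to $-\infty$.

**3. Nonnegative output weights.** Assume (6). Let $x\in X$, and let $t=\sum_\ell\|s_\ell\|$ be the total slack. It suffices to find $K'$, independent of $x$ and $s$, with $R(x)-V^\top z_L\le K't$. For $t\le1$, this follows from the Lipschitz continuity of $(x,s)\mapsto z_L$ on bounded sets.

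For $t\ge1$, there is $C\ge1$, depending only on the network and $X$, such that

$$
\|\phi_2\|_\infty\le Ct,\qquad\|\phi_{\ell+1}\|_\infty\le C\big(t+\|\sigma(\phi_\ell)\|_\infty\big).
$$

The map $CM$ is nondecreasing and satisfies $CM(u)\ge u$. Induction therefore gives $\|\phi_\ell\|_\infty\le(CM)^{\circ(\ell-2)}(Ct)$ for $\ell\ge2$. Since $V\ge0$ and $z_L\ge\sigma(\phi_L)$,

$$
R(x)-V^\top z_L\ \le\ \sup_X|R|+\|V\|\,M_-\big((CM)^{\circ(L-2)}(Ct)\big).
$$

By (6), the right side is at most a constant multiple of $t$ on $[1,\infty)$.

Now suppose that (6) fails for some $C$. A convex function has an affine minorant, so $M_-(t)=O(t)$. Failure of (6) therefore forces $L\ge3$, and $\sigma$ is neither Lipschitz nor bounded below. With our normalization, $\sigma$ is nondecreasing, since a negative slope would make it coercive. For large $t$, it follows that

$$
M(t)\le2\sigma(t),\qquad M_-(t)=-\sigma(-t).
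$$

Take $V=1$ and

$$
\phi_1=0,\qquad\phi_2=z_1-\sigma(0),\qquad\phi_\ell=2Cz_{\ell-1}\ \ (3\le\ell<L),\qquad\phi_L=-2Cz_{L-1}.
$$

Put a large slack $t$ in layer 1 only. Then $\phi_2=t$ and $-\phi_L\ge(CM)^{\circ(L-2)}(t)$. The penalized value is at most

$$
\rho_1t-M_-\big((CM)^{\circ(L-2)}(t)\big),
$$

which is unbounded below for every $\rho_1$. ∎

## F Proof of Proposition 7

We work in the coordinates $(x,s)$. Write

$$
t=\sum_\ell\|s_\ell\|,\qquad y=\|x-Az_L-a\|_2,\qquad f=D(x)/\lambda+y^2/2\ge0.
$$

The objective of (7) is $\lambda(f+\rho t)$, and it equals $F(x)$ when $s=0$. Two slacks $s,s'$ at the same $x$ give

$$
\|z_\ell-z_\ell'\|\le L_\sigma w_\ell\|z_{\ell-1}-z'_{\ell-1}\|+\|s_\ell-s'_\ell\|.
$$

Hence $y$ is $K$-Lipschitz in $s$ for the $\ell_1$ norm.

**1. Global minimizers.** Put $\delta=\rho/K$. Consider a point with $t>0$ and objective value at most $F(x_0)$. Then $y^2/2+\delta Kt<\delta^2/2$. So $y<\delta$ and

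$$
Kt<\frac{\delta^2-y^2}{2\delta}\le\delta-y.
$$

It follows that

$$
R(x)\le\tfrac12(y+Kt)^2\le\tfrac12y^2+Kt(y+Kt)<\tfrac12y^2+\rho t.
$$

Thus removing the slack strictly improves every non-tight point of value at most $F(x_0)$. The forward pass of $x_0$ attains that value, so both claims follow.

**2. Local minimizers.** We use three facts about o-minimal structures [16, Section 4]:

- a definable subset of $\mathbb R$ that is unbounded above contains a ray;
- a definable family of nonempty sets has a definable selection;
- a definable function of one real variable is $C^1$ for all large arguments.

The set of triples $(\rho,x,s)$ for which $(x,s)$ is a non-tight local minimizer of (7) is definable. Suppose that it contains arbitrarily large $\rho$. Then, for large $\rho$, there is a $C^1$ curve $(x(\rho),s(\rho))$ of such minimizers along which $f$ and $t$ are also $C^1$.

For fixed $\rho$, the function $u\mapsto f(u)+\rho t(u)$ has a local minimum at $u=\rho$. Thus $f'(\rho)+\rho t'(\rho)=0$. The function $h(\rho)=f(\rho)+\rho t(\rho)$ then satisfies

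$$
h'(\rho)=t(\rho)\le h(\rho)/\rho.
$$

So $h(\rho)/\rho$ is nonincreasing, and $h(\rho)=O(\rho)$.

On the other hand, compare the local minimizer with $(x,(1-\varepsilon)s)$. For small $\varepsilon>0$,

$$
\rho\varepsilon t\le\tfrac12(y+K\varepsilon t)^2-\tfrac12y^2.
$$

Dividing by $\varepsilon t$ and letting $\varepsilon\to0$ gives $y\ge\rho/K$. Hence $h(\rho)\ge\rho^2/(2K^2)$, a contradiction.

All local minimizers are therefore tight for large $\rho$. Restricting the objective to $s=0$ shows that their $x$-components are local minimizers of (P). ∎
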